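# THE COST OF CHANGING THE NUMBER OF SWEEPS IN PARALLEL ASYNCHRONOUS SUCCESSIVE OVERRELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract** The parallel asynchronous successive overrelaxation (ASOR) algorithm lets each processor make several sweeps between synchronizations. We show that changing the number of sweeps can turn polynomial into superpolynomial complexity. For every relaxation factor in $(0,2)$ we construct positive semidefinite linear systems of order $n$ on which two processors with exact line search reach objective error $\epsilon$ in $\mathrm{poly}(n)/\epsilon$ iterations if they always make one sweep, and also if they always make two. A schedule that switches between these choices $S\le n^{1/6}$ times does not halve the error in $n^{S/5}$ iterations. The dependence on $S$ has the right form: for consistent semidefinite linear systems with bounded sweep counts and polynomially bounded descent steps, each change costs at most a polynomial factor, apart from logarithms. Finally, one scalar rescaling per iteration gives an $O(1/t)$ rate under every schedule, for solvable symmetric semidefinite linear complementarity problems started at zero.

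**Key Words:** Parallel algorithms, SOR, two-stage methods, linear complementarity problem, iteration complexity

**Abbreviated Title:** Changing the Number of Sweeps in ASOR.

## 1. INTRODUCTION

We consider parallel successive overrelaxation (SOR) for the linear complementarity problem (LCP)

$$Mz+q\ge0,\qquad z\ge0,\qquad z(Mz+q)=0$$

and for the linear system $Mz+q=0$, where $M\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Both problems amount to minimizing

$$f(z)=\tfrac12 zMz+qz .$$

Serial SOR for the symmetric LCP was analyzed in [Mangasarian77]. In the parallel method of [Mangasarian & De Leone86], each processor sweeps once over its own block of variables, and a line search combines the results. The ASOR algorithm of [Thompson87] allows several sweeps before the line search. Thompson showed that its accumulation points solve the LCP. In her experiments a master processor chose between one and two sweeps at each iteration, and she asked for a better way to make this choice. Varying the number of inner iterations is also standard in multisplitting and two-stage methods [Bru et al.88], [Lanzkron et al.91]. Block minimization followed by a line search is used in distributed machine learning [Hsieh et al.16].

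The freedom to vary the number of sweeps appears harmless. Each additional sweep lowers the local objective, and the usual guarantee of descent holds for every count. Existing rates do not settle the matter, however. Linear rates for splitting methods [Luo & Tseng92] involve an error bound constant, which can be extremely large. The $O(1/t)$ rates for block and variable metric descent in [Beck & Tetruashvili13], [Sun & Hong15] and [Lee & Wright19] involve the radius of a level set. As [Kamri et al.25] point out, this is a stronger requirement than a bound on the initial distance to a solution. For cyclic products of orthogonal projections, which include serial Gauss–Seidel on linear systems, an $O(1/t)$ bound in the initial distance is known [Swartworth et al.23], improving on [Evron et al.22].

We show that this freedom has a price. Suppose that the diagonal of $M$ is normalized, the sweep counts are bounded, and the starting point is within polynomial distance of a solution.

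1. Alternating between one and two sweeps can take $\exp(n^{1/6})$ iterations to halve the error, on a linear system where either fixed choice takes polynomially many (Theorem 4.3). This happens with two processors, equal counts on both, exact line search, and any fixed $\omega\in(0,2)$. The example is also an LCP.
2. For linear systems and polynomially bounded descent steps, the worst-case number of iterations with $S$ changes of count is $n^{\Theta(S)}$ for $1\le S\le n^{1/6}$ (Corollary 4.4). Constant counts give polynomial complexity. So do independent identically distributed counts with the averaging step, in expectation (Theorems 3.2 and 3.3).
3. Rescaling the iterate after the line search gives polynomial complexity under every schedule, even with unbounded counts, for linear systems and LCPs started at zero (Theorem 5.1).

The closest lower bounds we know are of other kinds. [Sun & Ye21] use nearly parallel columns to separate cyclic from randomized coordinate descent by a factor of order $n^2$. [Kopecká & Müller14] and [Evron et al.22] obtain nonconvergent or slow products of projections by choosing the projections and their order adversarially. [Livshitz & Temlyakov03] obtain slow rates for weak greedy algorithms. In our example every variable is updated in every iteration, always in the same order, and only the number of sweeps changes.

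The construction uses two ideas from physics. Slowly turning projections drag a vector along with little loss [Aharonov & Vardi80], and the end of a chain determines how its sites pair off [Su et al.79]. The upper bound uses the Fourier proof of maximal regularity from [de Simon64]. The rescaling is the device of the rescaled greedy algorithm [Petrova16].

Section 2 recalls ASOR. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 gives the rescaled algorithm.

The scalar product of real vectors is written $xy$ or $x\cdot y$, and that of complex vectors $\langle x,y\rangle$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The positive constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They depend only on $\omega$ and on the bound $\bar k$ for the sweep counts. Arithmetic is exact throughout.

## 2. THE ASOR ALGORITHM

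We minimize $f$ subject to $z_i\ge0$ for $i\in\mathcal N$. The choice $\mathcal N=\{1,\dots,n\}$ gives the LCP and $\mathcal N=\emptyset$ gives the linear system. We assume that a minimizer $\bar z$ exists and that

$$1\le M_{ii}\le2\qquad\text{for all } i .$$

Any positive diagonal can be brought to this form by scaling the variables, and the algorithm commutes with that scaling.

Let $\mathcal I_1,\dots,\mathcal I_p$ be a consecutive partition of the indices. Let $D$ be the diagonal of $M$, and let $K$ be the block diagonal matrix formed from the strictly lower triangular parts of the blocks $M_{\mathcal I_j\mathcal I_j}$. Fix $\omega\in(0,2)$ and put

$$B=\omega^{-1}D+K,\qquad c_\omega=\omega^{-1}-\tfrac12>0 .$$

Since $|M_{il}|\le2$, we have $\|B\|\le2b+2/\omega$, where $b$ is the largest block size.

**Algorithm 2.1 ASOR** [Thompson87]

Let $z^0$ be feasible. For $t=0,1,\dots$ do the following.

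**Direction Generation** Processor $j$ makes $k_j^t\ge1$ sweeps over $\mathcal I_j$, starting from a private copy of $z^t$. A sweep visits each $i\in\mathcal I_j$ in order and replaces $z_i$ by $z_i-\omega\nabla_if(z)/M_{ii}$, or by the positive part of this number if $i\in\mathcal N$. Let $d_j\in\mathbb R^n$ be the resulting displacement, and let $d^t=d_1+\dots+d_p$.

**Stepsize Generation** Set $z^{t+1}=z^t+\lambda_td^t$. The *exact line search* chooses $\lambda_t$ to minimize $f$ over the feasible points of this line.

The *schedule* is the sequence of vectors $k^t=(k_1^t,\dots,k_p^t)$. It *changes* at $t$ if $k^t\ne k^{t-1}$. The *error* is $\Delta_t=f(z^t)-f(\bar z)$.

Consider one iteration from a point $z$. Put $g=\nabla f(z)$, and let $d^{(l)}$ collect the increments made by all processors in their $l$th sweep. Define the total local decrease

$$\delta=\sum_j\big(f(z)-f(z+d_j)\big).$$

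**Lemma 2.1.** *(Descent)*

*(a) For any counts, $\delta\ge c_\omega\sum_l\|d^{(l)}\|^2$ and $f(z+d/p)\le f(z)-\delta/p$.*

*(b) Let $\mathcal N=\emptyset$ and let all counts be at most $\bar k$. Then $\|d\|^2\le C\delta$ and $d=-Wg$. The matrix $W$ is block diagonal, does not depend on $z$ or $q$, and satisfies*

$$\|W\|\le C,\qquad yWy\ge c\,n^{-2}\|y\|^2\quad\text{for all }y. \tag{2.1}$$

*If $d\neq0$, the exact line search gives $\lambda\ge1/(2p)$.*

**Proof :**

Suppose a coordinate step has increment $s$ and current partial derivative $\hat g$. Then $-\hat gs\ge M_{ii}s^2/\omega$, so the step lowers the local objective by at least $c_\omega s^2$. Summation gives the first part of (a), and convexity gives the second.

In (b) every step is linear in $g$. We have

$$gWg=-gd=\delta+\tfrac12\sum_jd_jMd_j\ \ge\ \delta\ \ge\ c_\omega\|d\|^2/\bar k .$$

This bounds $\|d\|^2$ and $\|W\|$. Also $g=-Bd^{(1)}$, so $\delta\ge c_\omega\|g\|^2/\|B\|^2$. These calculations hold for an arbitrary vector $g$, which proves (2.1). Finally,

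$$dMd\le p\sum_jd_jMd_j\le2p(-gd),$$

which bounds the exact stepsize from below. ∎

For a linear system and $\Lambda\ge1$, call the stepsizes *$\Lambda$-admissible* if

$$\frac1{2p}\le\lambda_t\le\Lambda,\qquad f(z^{t+1})\le f(z^t+d^t/p).$$

Examples are the averaging step $\lambda_t=1/p$ and the line search over $[0,\Lambda]$. The exact line search is $\Lambda$-admissible on any run in which its steps do not exceed $\Lambda$. By Lemma 2.1, admissible steps make $\Delta_t$ nonincreasing and satisfy

$$\sum_{i\ge t}\|d^i\|^2\le Cp\,\Delta_t. \tag{2.2}$$

It is convenient to write $M=A^TA$ and $x^t=A(z^t-\bar z)$. For a linear system we then have

$$\Delta_t=\tfrac12\|x^t\|^2,\qquad x^{t+1}=x^t-\lambda_tQx^t,\qquad Q=AWA^T, \tag{2.3}$$

where $W$ and $Q$ depend on $k^t$. Note that $\|A\|^2\le2n$.

## 3. CONVERGENCE RATES FOR LINEAR SYSTEMS

In this section $\mathcal N=\emptyset$, all counts are at most $\bar k$, and $R=\|z^0-\bar z\|$. We compare (2.3) with the flow $e^{-\tau Q}$. This flow does not increase norms, because $xQx\ge0$.

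**Lemma 3.1.** *(Estimates for the flow) Let $W$ be any real matrix satisfying (2.1), and let $Q=AWA^T$.*

*(a) For $r\in L^2(0,\infty)$, the function $\tau\mapsto\int_0^\tau e^{-(\tau-s)Q}Qr(s)\,ds$ has $L^2$ norm at most $Cn^2\|r\|_{L^2}$.*

*(b) For $e\in\mathbb R^n$ and $\tau\ge0$, $\ \|e^{-\tau Q}Ae\|^2\le Cn^8\|e\|^2/(1+\tau)$.*

**Proof :**

By (2.1) there is $\kappa\le Cn^2$, $\kappa\ge1$, such that for all complex $y$

$$\|A^Ty\|^2\le\kappa\operatorname{Re}\langle Qy,y\rangle,\qquad|\langle Qy,y\rangle|\le\kappa\operatorname{Re}\langle Qy,y\rangle .$$

Let $\operatorname{Re}\zeta>0$ and $y=(\zeta+Q)^{-1}x$. The identity $\zeta\|y\|^2+\langle Qy,y\rangle=\langle x,y\rangle$ gives

$$\operatorname{Re}\langle Qy,y\rangle\le|\langle x,y\rangle|,\qquad|\zeta|\,\|y\|^2\le(1+\kappa)|\langle x,y\rangle|. \tag{3.1}$$

Hence $\|(\zeta+Q)^{-1}\|\le(1+\kappa)/|\zeta|$ and $\|Q(\zeta+Q)^{-1}\|\le2+\kappa$. The function in (a) has Laplace transform $Q(\zeta+Q)^{-1}\hat r(\zeta)$. Plancherel's theorem on the lines $\operatorname{Re}\zeta=\sigma$, with $\sigma\downarrow0$, proves (a).

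Now take $x=Ae$. Then $|\langle x,y\rangle|\le\|e\|\,\|A^Ty\|$, so the first inequality in (3.1) gives $\|A^Ty\|\le\kappa\|e\|$. The second gives $|\zeta|\,\|y\|^2\le\kappa(1+\kappa)\|e\|^2$. Consequently

$$\|(\zeta+Q)^{-2}Ae\|^2\le C\kappa^4\|e\|^2|\zeta|^{-3}.$$

The vector on the left is the Laplace transform of $s\,e^{-sQ}Ae$. For $\tau>0$, Plancherel's theorem on the line $\operatorname{Re}\zeta=1/\tau$ yields

$$\int_0^\infty s^2e^{-2s/\tau}\|e^{-sQ}Ae\|^2\,ds\le C\kappa^4\|e\|^2\tau^2 .$$

By monotonicity the integral is at least $c\,\tau^3\|e^{-\tau Q}Ae\|^2$. This proves (b) for $\tau\ge1$. For $\tau<1$ use $\|Ae\|^2\le2n\|e\|^2$. ∎

**Theorem 3.2.** *(Schedules with few changes) Apply ASOR with $\Lambda$-admissible stepsizes to a consistent positive semidefinite linear system. If the first $t\ge1$ iterations use the same counts, then*

$$\Delta_t\le C\Lambda^3n^9R^2/t. \tag{3.2}$$

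*If the schedule changes at most $S$ times during these iterations, then*

$$\Delta_t\le(C\Lambda^5n^{10})^{S+1}(1+\ln t)^{2S}\,R^2/t. \tag{3.3}$$

**Proof :**

Suppose first that the counts are constant. Put $\tau_i=\lambda_0+\dots+\lambda_{i-1}$. On $[0,\tau_t]$ let $x(\tau)$ be the piecewise linear function with $x(\tau_i)=x^i$. Let $\tilde x(\tau)=x^i$ on $[\tau_i,\tau_{i+1})$, and put $r=x-\tilde x$, extended by zero beyond $\tau_t$. By (2.2) and $\Delta_0\le nR^2$,

$$\|r\|_{L^2}^2\le\sum_i\lambda_i^3\|Ad^i\|^2\le C\Lambda^3n^3R^2 .$$

Since $x'=-Q\tilde x=-Qx+Qr$, we have

$$\tilde x(\tau)=e^{-\tau Q}x^0+\int_0^\tau e^{-(\tau-s)Q}Qr(s)\,ds-r(\tau). \tag{3.4}$$

Integrate the squared norm over $[\tau_t/2,\tau_t]$. There $\|\tilde x\|\ge\|x^t\|$, so Lemma 3.1 gives

$$\tau_t\Delta_t\le Cn^8R^2+Cn^4\Lambda^3n^3R^2 .$$

As $\tau_t\ge t/(2n)$, this proves (3.2).

Next we bound the distance traveled while the counts are constant. For $u\ge1$, the iterations $u,\dots,2u-1$, or an initial part of them, move $z$ by at most

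$$\Lambda\sqrt u\,(Cp\,\Delta_u)^{1/2}\le C\Lambda^{5/2}n^5R,$$

by (2.2) and (3.2). The first iteration obeys the same bound. A stretch of at most $t$ iterations with constant counts therefore multiplies the distance to $\bar z$ by at most $C\Lambda^{5/2}n^5(1+\ln t)$.

A schedule with at most $S$ changes has a constant stretch of length at least $t/(S+1)$, preceded by at most $S$ others. Apply (3.2) to that stretch and use the monotonicity of the error. This gives (3.3). ∎

Frequent changes are harmless if they are independent.

**Theorem 3.3.** *(Random schedules) Apply ASOR with $\lambda_t=1/p$ to a consistent positive semidefinite linear system. If the vectors $k^t$ are independent and identically distributed, then for $t\ge1$*

$$\mathbb E\,\Delta_t\le Cn^{10}\ln(1+t)\,R^2/t .$$

**Proof :**

The mean $\bar W$ of $W$ satisfies (2.1). Write $d^i=-\bar W\nabla f(z^i)+\xi_i$. The $\xi_i$ are martingale differences, and $\mathbb E\|\xi_i\|^2\le\mathbb E\|d^i\|^2$. Formula (3.4) holds with $Q=A\bar WA^T$ and the additional term

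$$Y(\tau)=\sum_i\int_{[\tau_i,\tau_{i+1}]\cap[0,\tau]}e^{-(\tau-s)Q}A\xi_i\,ds .$$

The $\tau_i$ are deterministic, so the summands are orthogonal in expectation. The Cauchy–Schwarz inequality, Lemma 3.1(b) and (2.2) give

$$\int_0^{\tau_t}\mathbb E\|Y(\tau)\|^2d\tau\le Cn^8\ln(1+t)\,p^{-2}\sum_i\mathbb E\|\xi_i\|^2\le Cn^9\ln(1+t)R^2 .$$

The other terms of (3.4) are bounded as before. Integrate over $[\tau_t/2,\tau_t]$ and use $\tau_t\ge t/n$. ∎

## 4. A SLOW SCHEDULE OF ONE AND TWO SWEEPS

We now take $p=2$ and let both processors use the same count $k\in\{1,2\}$.

The error will lie along a chain of coordinates $e_0,\dots,e_m$ that move on successively slower time scales. With two sweeps, the coordinates rotate in the pairs $(0,1),(2,3),\dots$ and lose almost no norm. With one sweep, $e_0$ is heavily damped and drops out, and the pairs become $(1,2),(3,4),\dots$. Under either fixed count most of the error stays in a fast coordinate or pair and dies there. Changing the count after each quarter turn passes it down the chain. A separate plane prevents the line search from taking very long steps.

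Let $n$ be even and sufficiently large in terms of $\omega$, and let $1\le S\le n^{1/6}$. Put

$$m=S+1,\quad N=\lfloor n/8\rfloor,\quad\rho=n^{1/10},\quad\gamma=n^{-1/2},\quad\ell_j=n^{-5}\rho^{-j},\quad\psi=n^{-5}.$$

Let $V$ have the orthonormal basis $e_0,\dots,e_m$, and let $U$ be an orthogonal plane with orthonormal basis $e',e''$. Define $\Gamma$ on $V\oplus U$ by $\Gamma e_j=\ell_je_j$ and $\Gamma|_U=\sqrt\psi\,I$.

The $i$th columns of $A$ on the two processors are

$$h_i+\Gamma\varphi_i\qquad\text{and}\qquad-h_i+\Gamma\varphi_i,\qquad i=1,\dots,n/2. \tag{4.1}$$

Here $\varphi_i\in V\oplus U$, and $h_i$ is a unit vector orthogonal to $V\oplus U$. The columns come in five consecutive groups. The vectors $h_i$ of different groups are orthogonal, and we number the columns separately within each group.

1. *Damping.* There are $m+1$ columns, with orthonormal $h_0,\dots,h_m$ and $\varphi_j=\sqrt\gamma\,e_j$.
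2. *Chain.* There are $N$ columns, with a common vector $h_i$ and $\varphi_i=\varphi(i/N)$. The curve $\varphi:[0,1]\to V$ has constant speed $4m$. For $j=1,\dots,m$ in turn it traverses the square $0\to e_{j-1}\to e_{j-1}+e_j\to e_j\to0$.
3. *Switch.* There are $N$ columns. For two orthonormal vectors $h,h'$, set $h_i=\cos(\pi i/N)h+\sin(\pi i/N)h'$ and $\varphi_i=\gamma^{-1/2}\sin(\pi i/N)e_0$.
4. *Brake.* There are $N$ columns, defined like the chain but with the single square $0\to e'\to e'+e''\to e''\to0$, traversed at speed $4$.
5. *Padding.* The remaining columns have orthonormal $h_i$ and $\varphi_i=0$.

Set

$$z^0=0,\qquad x^0=e_0+\tfrac14e',\qquad M=A^TA,\qquad q=A^Tx^0 .$$

Then $1\le M_{ii}\le2$. The two columns in (4.1) sum to $2\Gamma\varphi_i$. Using the first damping column, and a brake column with $\varphi_i$ between $e'/2$ and $e'$, we obtain a vector $\bar z$ with

$$A\bar z=-x^0,\qquad\|\bar z\|\le n^6 .$$

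Thus the system is consistent, $x^0$ agrees with (2.3), and $\Delta_0=17/32$.

Define skew-symmetric maps $\Omega$ on $V$ and $J$ on $U$ by

$$\Omega e_j=e_{j+1}-e_{j-1},\qquad Je'=e'',\qquad Je''=-e',$$

where $e_{-1}=e_{m+1}=0$. Let $Q_k$ be the matrix in (2.3) when both processors make $k$ sweeps.

**Lemma 4.1.** *(The two iteration matrices) The spaces $V$ and $U$ are invariant under $Q_1$ and $Q_2$. On $V$ we have $Q_k=2\Gamma H_k\Gamma$, where*

$$H_1=-\Omega+2\gamma^{-1}e_0e_0^T+O(\gamma),\qquad H_2=-2\Omega+O(\gamma),\qquad uH_ku\ge c\gamma\|u\|^2. \tag{4.2}$$

*On $U$ we have $Q_k=-2k\psi(J+E_k)$ with $\|E_k\|\le\frac12$.*

**Proof :**

Let $\Phi$ be the matrix with columns $\varphi_i$, and let $G_0$ be the Gram matrix of the $h_i$. Both diagonal blocks of $M$ equal $G=G_0+\Phi^T\Gamma^2\Phi$. For $x\in V\oplus U$ both processors have the same gradient $\Phi^T\Gamma x$, so they compute the same increments. Their displacements along the $h_i$ cancel. Hence

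$$Q_k=2\,\Gamma\,\Phi W_k(G)\Phi^T\,\Gamma\qquad\text{on }V\oplus U,$$

where $W_k(G)$ is the matrix of $k$ sweeps for $G$. The brake columns are orthogonal to the other columns of their processor, so $V$ and $U$ are separately invariant.

We first replace $G$ by $G_0$. The matrix $W_1(G)$ is the inverse of $\omega^{-1}\operatorname{diag}G$ plus the strictly lower triangular part of $G$, and $W_2=2W_1-W_1GW_1$. Lemma 2.1 bounds $W_1(G)$ and $W_1(G_0)$ by a constant. Therefore

$$\|W_k(G)-W_k(G_0)\|\le Cn\|G-G_0\|_F\le Cn\psi\|\Phi\|_F^2 .$$

Since $\|\Phi\|_F^2\le n^{3/2}$, the replacement changes $\Phi W_k\Phi^T$ by $O(1/n)$.

For a vector $u$, the product $-\Phi W_k(G_0)\Phi^Tu$ is computed as follows. Start with $s=0$, and pass $k$ times through the columns, performing

$$d_i=-\omega(h_i\cdot s+\varphi_i\cdot u),\qquad s\leftarrow s+d_ih_i .$$

The output is the sum of $d_i\varphi_i$ over all steps. The groups do not interact. By Lemma 2.1, each contributes to $\Phi W_k(G_0)\Phi^T$ a matrix with positive semidefinite symmetric part. Put $\theta=|1-\omega|<1$.

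The damping group contributes $\gamma(1-(1-\omega)^k)I$ on $V$. This is $O(\gamma)$ and at least $(1-\theta)\gamma I$. As $1/n=o(\gamma)$, the last inequality in (4.2) follows. The padding contributes nothing.

For the chain and the brake, $s$ is a scalar. Let $L$ be the speed of the curve. Extend $\varphi_i$ periodically, so that $\varphi_0=\varphi_{kN}=0$. The recursion is $s_i=(1-\omega)s_{i-1}-\omega\varphi_i\cdot u$, and it gives

$$|s_i+\varphi_i\cdot u|\le\theta\big(|s_{i-1}+\varphi_{i-1}\cdot u|+L\|u\|/N\big).$$

Thus $s_i=-\varphi_i\cdot u+O(L\|u\|/N)$. Summation by parts shows that the output is

$$\sum_{i=1}^{kN}(s_i-s_{i-1})\varphi_i=-\sum_{i=1}^{kN}s_{i-1}(\varphi_i-\varphi_{i-1})=k\Big(\int_0^1\varphi'\varphi^T\Big)u+O(L^2\|u\|/N).$$

The integral is $\Omega$ for the chain and $J$ for the brake. The chain therefore contributes $-k\Omega+O(m^2/N)$, and $m^2/N=O(\gamma)$. The brake contributes $-kJ+O(1/N)$.

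For the switch put $\tilde s=s+\gamma^{-1/2}u_0h'$, where $u_0=u\cdot e_0$. Step $i$ multiplies $\tilde s$ by $I-\omega h_ih_i^T$. Let $F$ be the product of these $N$ nonexpansive maps. The output is $\gamma^{-1}(h'F^kh'-1)u_0e_0$.

To estimate $F$, follow the vector $h'$ through one sweep. Let $(a_i,b_i)$ be its coordinates after step $i$ in the frame obtained by turning $(h,h')$ through the angle $i\eta$, where $\eta=\pi/N$. Then $(a_0,b_0)=(0,1)$ and

$$a_i=(1-\omega)(a_{i-1}\cos\eta+b_{i-1}\sin\eta),\qquad b_i=b_{i-1}\cos\eta-a_{i-1}\sin\eta .$$

Both coordinates are bounded by $1$. It follows that $a_i=O(\eta)$, and then that $b_i-b_{i-1}=O(\eta^2)$. The last frame is $(-h,-h')$, so $Fh'=-h'+O(1/N)$. Since $F$ is nonexpansive, $F^2h'=h'+O(1/N)$.

As $\gamma^{-1}/N=O(\gamma)$, the switch contributes $2\gamma^{-1}e_0e_0^T+O(\gamma)$ when $k=1$ and $O(\gamma)$ when $k=2$. Adding the contributions proves the lemma. ∎

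We may thus write $x^t=v^t+w^t$ with $v^t\in V$ and $w^t\in U$. Put $\nu_t=\|\Gamma v^t\|$.

**Lemma 4.2.** *(The line search takes no long step) For every sequence of common counts in $\{1,2\}$, the exact line search on this system satisfies $\lambda_t\le n^8$ for all $t$.*

**Proof :**

We drop the index $t$ and mark the next iterate by $+$. Since $\|H_k\|=O(n^{1/2})$, Lemma 4.1 gives, for large $n$,

$$\nu^2/n\le vQv\le n\nu^2,\qquad\|Qv\|\le n\ell_0\nu,\qquad\nu_+\le(1+\lambda n\ell_0^2)\nu\le(1+\lambda\psi/4)\nu .$$

On $U$ we have $wQw\ge0$ and $\psi\|w\|\le\|Qw\|\le6\psi\|w\|$. With $s=2k\lambda\psi$ we also have

$$\|w_+\|\ge\big(\sqrt{1+s^2}-s/2\big)\|w\|\ge\max\{\tfrac12,\lambda\psi\}\,\|w\| .$$

In particular $w$ never vanishes. Put $\chi=\nu^2/(\psi^2\|w\|^2)$. These estimates show that

$$\chi_+\le6\chi\ \text{ always},\qquad\chi_+\le\chi\ \text{ if }\lambda\psi\ge2. \tag{4.3}$$

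The exact stepsize is

$$\lambda=\frac{vQv+wQw}{\|Qv\|^2+\|Qw\|^2}.$$

Hence $\lambda\le1/\psi+n\chi$. If $\chi>0$, then also

$$\lambda\ge\big(36n/\chi+n^3\ell_0^2\big)^{-1}.$$

Let $\chi_*=144n/\psi$. Since $n^3\ell_0^2\le\psi/4$, the inequality $\chi\ge\chi_*$ implies $\lambda\psi\ge2$. Initially $\chi=16$, so (4.3) gives $\chi\le6\chi_*$ at every iteration. Therefore $\lambda\le n^5+864n^7\le n^8$. ∎

We can now prove the main result.

**Theorem 4.3.** *(Superpolynomial slowdown) Fix $\omega\in(0,2)$. For every sufficiently large even $n$ and every integer $1\le S\le n^{1/6}$, there is a consistent positive semidefinite linear system of order $n$ with*

$$1\le M_{ii}\le2,\qquad z^0=0,\qquad\|\bar z\|\le n^6,\qquad\Delta_0=17/32,$$

*that has the following properties. Run ASOR on two processors with blocks of equal size. Use the exact line search, or any rule that produces $n^8$-admissible stepsizes.*

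*(a) If both processors always make one sweep, or both always make two, then $\Delta_t\le n^{46}/t$ for all $t\ge1$.*

*(b) There is a schedule with $S$ changes, in which both processors always use the same count $k\in\{1,2\}$, such that*

$$\Delta_t\ge0.9\,\Delta_0\qquad\text{for all }t\le n^{S/5}.$$

**Proof :**

We use the system constructed above. By Lemmas 2.1 and 4.2 the exact line search is $n^8$-admissible. Part (a) then follows from (3.2).

For (b) we use only $\frac14\le\lambda_t\le n^8$ and the recursion

$$v^{t+1}=v^t-2\lambda_t\Gamma H_k\Gamma v^t. \tag{4.4}$$

By (4.2), $v^tQ_kv^t\ge c\gamma\nu_t^2$, whereas

$$\lambda_t\|Q_kv^t\|^2\le Cn^8\gamma^{-2}\ell_0^2\nu_t^2=C\nu_t^2/n .$$

For large $n$ it follows that $\|v^t\|^2-\|v^{t+1}\|^2\ge c\gamma\lambda_t\nu_t^2$. Hence

$$\|v^t\|\ \text{is nonincreasing},\qquad\|v^t\|\le1,\qquad\gamma\sum_t\lambda_t\nu_t^2\le C. \tag{4.5}$$

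The schedule consists of phases $j=0,\dots,S$. Phase $j$ uses $k=2$ if $j$ is even and $k=1$ if $j$ is odd. For an iteration in this phase put

$$\alpha_t=2k\lambda_t\ell_j\ell_{j+1}\le4n^{-2}\rho^{-2j}. \tag{4.6}$$

The phase ends as soon as its $\alpha_t$ sum to at least $\pi/2$. After the last phase the count is left unchanged.

Fix a phase $j$, and define

$$y=\begin{cases}e_j+e_{j-2}+\dots+e_0,&j\text{ even},\\ e_j+e_{j-2}+\dots+e_1+\tfrac\gamma2e_0,&j\text{ odd}.\end{cases}$$

For even $j$ we have $\Omega y=e_{j+1}$. For odd $j$ we have $\Omega y=e_{j+1}-e_0+\frac\gamma2e_1$, and the switch term of $H_1$ contributes $2\gamma^{-1}e_0e_0^Ty=e_0$. Since $\Omega^T=-\Omega$ and $\|y\|=O(\sqrt m)$, in both cases (4.2) gives

$$H_k^Ty=k\,e_{j+1}+O(\gamma\sqrt m),\qquad H_k^Te_{j+1}=k(e_{j+2}-e_j)+O(\gamma). \tag{4.7}$$

Write $v_i^t=v^t\cdot e_i$, and consider the two numbers

$$X_t=\ell_j\,y\cdot\Gamma^{-1}v^t,\qquad Y_t=v_{j+1}^t .$$

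Because $\ell_j/\ell_{j-2r}=\rho^{-2r}$ and $\gamma\le1/\rho$, we have $X_t=v_j^t+O(\rho^{-2})$. Equations (4.4) and (4.7) give

$$X_{t+1}=X_t-\alpha_tY_t+O\big(\lambda_t\ell_j\gamma\sqrt m\,\nu_t\big),$$

$$Y_{t+1}=Y_t+\alpha_t\big(v_j^t-\rho^{-2}v_{j+2}^t\big)+O\big(\lambda_t\ell_j\gamma\,\nu_t\big).$$

By (4.6), $\alpha_t\le\rho^{-2}$. So each iteration rotates $(X_t,Y_t)$ through the angle $\alpha_t$, with an error of

$$O\big(\alpha_t\rho^{-2}+\lambda_t\ell_j\gamma\sqrt m\,\nu_t\big).$$

The angles of the phase sum to $\pi/2+O(\rho^{-2})$, and this sum is at most $2$. Its stepsizes therefore sum to at most $\rho/\ell_j^2$. Let $P_j$ be the sum of $\gamma\lambda_t\nu_t^2$ over the phase. By the Cauchy–Schwarz inequality, the errors of the phase sum to

$$O\big(\rho^{-2}+\sqrt{\gamma m\rho P_j}\big).$$

Let $t_j$ be the start of phase $j$, and let $t_m$ be the end of the last phase. A quarter turn carries $X$ to $Y$, so

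$$v_{j+1}^{t_{j+1}}\ge v_j^{t_j}-C\big(\rho^{-2}+\sqrt{\gamma m\rho P_j}\big).$$

We have $v_0^0=1$, and $\sum_jP_j\le C$ by (4.5). Summing over the $m$ phases and using the Cauchy–Schwarz inequality once more, we obtain

$$v_m^{t_m}\ge1-C\big(m\rho^{-2}+m\sqrt{\gamma\rho}\big)\ge1-Cn^{-1/30}.$$

Since $\|v^t\|$ is nonincreasing, for large $n$ and all $t\le t_m$

$$\Delta_t\ge\tfrac12\big(1-Cn^{-1/30}\big)^2\ge0.9\,\Delta_0 .$$

By (4.6), the last phase alone lasts more than $\rho^{2S}=n^{S/5}$ iterations. ∎

Taking $S=\lfloor n^{1/6}\rfloor$ gives more than $\exp(n^{1/6})$ iterations. Together with Section 3, the theorem determines the cost of a change up to the constant in the exponent.

**Corollary 4.4.** *(Sharp dependence on the number of changes) Fix $\omega\in(0,2)$. Let $T(n,S)$ be the largest number of iterations that ASOR on two processors needs to halve the error, taken over*

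- *consistent positive semidefinite linear systems of order $n$ and starting points with $1\le M_{ii}\le2$ and $\|z^0-\bar z\|^2\le n^{13}\Delta_0$,*
- *schedules with counts in $\{1,2\}$ and at most $S$ changes, and*
- *$n^8$-admissible stepsizes.*

*For all sufficiently large even $n$ and $1\le S\le n^{1/6}$,*

$$n^{S/5}\le T(n,S)\le n^{120S}.$$

**Proof :**

The lower bound is Theorem 4.3. For $t=n^{120S}$ and large $n$ we have $1+\ln t\le n$. Then (3.3) gives

$$\Delta_t\le n^{51(S+1)+2S+13}\Delta_0/t\le\Delta_0/2 .\qquad∎$$

**Corollary 4.5.** *(The LCP) Statements (a) and (b) of Theorem 4.3 also hold for ASOR with exact line search on a solvable symmetric positive semidefinite LCP, started at a positive point within distance $n^6$ of a solution.*

**Proof :**

In the linear example $x^t$ lies in the range of $A$. Hence $\|\nabla f(z^t)\|^2\ge2\mu\Delta_t$, where $\mu$ is the smallest positive eigenvalue of $M$. The proof of Lemma 2.1 gives $\delta\ge cn^{-2}\|\nabla f(z^t)\|^2$. So $\Delta_t$ decreases geometrically, at a rate that is uniform over all sequences of common counts in $\{1,2\}$.

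By Lemmas 2.1 and 4.2, all points visited in these runs, including those inside the sweeps, lie in one bounded set. Translate the variables so that this set and $\bar z$ lie in the interior of the nonnegative orthant. No sign constraint then affects a sweep or a line search, and the runs are unchanged. ∎

## 5. THE RESCALED ASOR ALGORITHM

The slowdown is possible because the iterates can travel far from a nearby solution while the objective hardly changes. A search toward the origin removes this obstacle. In this section $\mathcal N$ is arbitrary and the counts need not be bounded.

**Algorithm 5.1 Rescaled ASOR**

Let $z^0=0$. For $t=0,1,\dots$ do the following.

**Direction Generation** Compute $d^t$ as in Algorithm 2.1.

**Stepsize Generation** Choose a feasible point $\tilde z=z^t+\lambda_td^t$ with $f(\tilde z)\le f(z^t+d^t/p)$, for example by the exact line search.

**Rescaling** Set $z^{t+1}=\sigma\tilde z$, where $\sigma$ minimizes $f(\sigma\tilde z)$ over $[0,1]$.

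The rescaling needs no further synchronization. It depends only on $q\tilde z$ and $\tilde zM\tilde z$. These are obtained from their previous values, the two scalars $\nabla f(z^t)d^t$ and $d^tMd^t$ of the line search, and the one new scalar $qd^t$.

**Theorem 5.1.** *(A rate for every schedule) Let $M$ be symmetric positive semidefinite with $1\le M_{ii}\le2$, let $\bar z$ be any solution, and let $b$ be the largest block size. For every schedule and every $t\ge1$, Algorithm 5.1 satisfies*

$$\Delta_t\le\frac{p\,(2b+2/\omega)^2}{c_\omega}\cdot\frac{\|\bar z\|^2}{t}.$$

**Proof :**

Put $g=\nabla f(z^t)$. Either $z^t=0$, or $z^t$ was produced by a rescaling with $\sigma>0$. In both cases $gz^t\le0$. By convexity,

$$\Delta_t\le g(z^t-\bar z)\le-g\bar z .$$

The first sweep gives $-g_i=(Bd^{(1)})_i$ for $i\notin\mathcal N$, and $-g_i\le(Bd^{(1)})_i$ for $i\in\mathcal N$. Since $\bar z_i\ge0$ on $\mathcal N$,

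$$\Delta_t\le\bar z\,Bd^{(1)}\le\|B\|\,\|\bar z\|\,\|d^{(1)}\| .$$

The rescaling does not increase $f$. If $\Delta_t>0$, Lemma 2.1(a) therefore gives

$$\Delta_t-\Delta_{t+1}\ge\frac{c_\omega\,\Delta_t^2}{p\,\|B\|^2\|\bar z\|^2}.$$

While the error is positive, $1/\Delta_t$ thus increases by at least $c_\omega/(p\|B\|^2\|\bar z\|^2)$ in each iteration. The bound $\|B\|\le2b+2/\omega$ completes the proof. ∎

On the linear systems of Theorem 4.3, the rescaled algorithm has error $O(n^{14}/t)$ under every schedule. More generally, once the rescaling is added, the number of sweeps can be chosen to suit communication costs and processor loads without losing a polynomial guarantee.

We have not tried to optimize the exponents, and three questions remain open. The slow schedule of Section 4 is adversarial, and we do not know whether the particular ratio test of [Thompson87] can be made slow. Theorem 3.2 assumes a bound on the stepsizes, and we do not know whether the unrestricted exact line search with constant counts is polynomial on every consistent semidefinite linear system. Finally, the largest possible slowdown when the number of changes is unlimited is still to be determined.
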